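\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Vb}{\mathbb{V}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Vio}{\mathrm{Vio}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Minimax Optimal Learning with Zero or Bounded\\ Constraint Violation for Constrained MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study safe exploration in episodic constrained Markov decision processes with $S$ states, $A$ actions, horizon $H$, and unknown Slater margin $\rho$. Given a baseline policy with safety margin $\Delta\le\rho$, we show that every episode can be kept safe, with high probability, at a regret of $\tO(H^{2.5}\sqrt{SAK}/\rho+H^4SA/(\rho\Delta))$ over $K$ episodes. A lower bound shows that this rate, capped at $HK$, is optimal up to logarithmic factors for every $K$. The best previous bounds were linear in $S$. Our algorithm randomizes between two policies at the start of an episode. A variant that executes only Markov policies has leading term $\tO(H^{2.5}\sqrt{SAK}/\Delta)$. When neither a safe policy nor $\rho$ is known, we obtain regret $\tO(H^{2.5}\sqrt{SAK}/\rho)$ with total violation $\tO(H^3SA/\rho)$, which is independent of $K$ and also optimal. The algorithms certify safety on held-out data that never influence which policies are proposed.
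\end{abstract}

\section{Introduction}

A reinforcement learning (RL) agent that operates a real system has to respect the limits of that system while it is still learning. A constrained Markov decision process (CMDP) \cite{altman} expresses such a limit as a budget on the expected cost of an episode. Optimistic algorithms learn a CMDP with $\tO(\sqrt K)$ regret in $K$ episodes, but they may exceed the budget by a total of the same order \cite{efroni}.

Liu, Zhou, Kalathil, Kumar, and Tian \cite{liu21} showed that this excess can be avoided. Given a policy whose cost is $\Delta$ below the budget, their algorithm OptPess-LP is safe in every episode and has regret $\tO(H^3\sqrt{S^3AK}/\Delta)$. Later work reduced the leading term to $\tO(H^{2.5}S\sqrt{AK}/\Delta)$ \cite{dope,dopeplus}. Without constraints the optimal rate is $\sqrt{H^3SAK}$ \cite{azar,domingues,zhang}, so a factor $\sqrt S\,H/\Delta$ remained between the two problems. This leads to the question we address:

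\medskip
\noindent\textbf{What is the smallest regret, as a function of all the problem parameters, that is compatible with zero or bounded constraint violation?}
\medskip

\begin{table}[t]
\caption{Bounds for episodic tabular CMDPs, up to logarithmic factors. Here $\Delta$ is the margin of the given baseline and $\rho\ge\Delta$ is the Slater margin. The last three rows use no baseline. MA-OPS also allows adversarial rewards and several constraints. OptPess-PrimalDual is given $\rho$, and its violation is a signed sum. Dots denote omitted lower-order terms, and regret lower bounds are capped at $HK$.}
\label{tab}
\centering\small
\begin{tabular}{llll}
\toprule
Algorithm & Policies & Regret & Violation\\
\midrule
OptPess-LP \cite{liu21} & Markov & $H^3\sqrt{S^3AK}/\Delta+H^5S^3A/(\Delta\wedge\Delta^2)$ & $0$\\
DOPE \cite{dope} & Markov & $H^3S\sqrt{AK}/\Delta+\cdots$ & $0$\\
DOPE+ \cite{dopeplus} & Markov & $H^{2.5}S\sqrt{AK}/\Delta+H^5S^3A/\Delta^2$ & $0$\\
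MA-OPS \cite{zuostradi} & mixed & $H^3S\sqrt{AK}/\rho+H^5S^3A/(\rho\Delta)$ & $0$\\
\textbf{Audit-Markov} & Markov & $H^{2.5}\sqrt{SAK}/\Delta+H^5S^2A/(\Delta\wedge\Delta^2)$ & $0$\\
\textbf{Audit-Mixed} & mixed & $H^{2.5}\sqrt{SAK}/\rho+H^4SA/(\rho\Delta)$ & $0$\\
\textbf{Lower bound} & either & $H^{2.5}\sqrt{SAK}/\rho+H^4SA/(\rho\Delta)$ & $0$\\
\midrule
OptPess-PrimalDual \cite{liu21} & Markov & $H^3\sqrt{S^3AK}/\rho+\cdots$ & $H^5S^3A/\rho^2$\\
\textbf{Audit-Free} & mixed & $H^{2.5}\sqrt{SAK}/\rho$ & $H^3SA/\rho$\\
\textbf{Lower bounds} & either & $H^{2.5}\sqrt{SAK}/\rho$ (see Theorem \ref{thm:lower}) & $H^3SA/\rho$\\
\bottomrule
\end{tabular}
\end{table}

We answer it up to logarithmic factors. The extra $\sqrt S$ in earlier work has a common origin. A safe algorithm needs an upper confidence bound on the cost of a policy that it chose from data, and earlier algorithms use a bound that holds for all policies at once. A held-out sample would avoid this, but in online learning it does not stay held out: the confidence bound determines what is executed, which determines the next data, which determine the next policy.

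Our main idea is to break this loop. A \emph{planner} proposes candidate policies from one data set, and an \emph{audit} bounds their costs from a second. The audit decides how strongly a candidate is diluted with the baseline, and hence how long the planner waits for its data. It has no effect on which data the planner uses. The entire sequence of candidates is then independent of the audit data. We obtain three algorithms.

\begin{enumerate}
\item \textbf{Audit-Markov} works in the setting of OptPess-LP. It has zero violation and improves both terms of the regret bound of \cite{liu21}. Its leading term is smaller by $S\sqrt H$ than that of OptPess-LP, and by $\sqrt S$ than that of DOPE+.
\item \textbf{Audit-Mixed} may toss a coin between two policies at the start of an episode, as in \cite{stradi,zuostradi}. It has zero violation and is minimax optimal in $S,A,H,K,\Delta,\rho$ jointly, with no requirement that $K$ be large.
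\item \textbf{Audit-Free} is given neither a safe policy nor a margin. Its total violation, counted without cancellation between episodes, is bounded in $K$ and has the optimal order.
\end{enumerate}

Table \ref{tab} compares the guarantees. Once a good baseline is available, safety in every episode multiplies the unconstrained minimax regret by $H/\rho$, and it costs no further power of $S$.

\subsection{Related work}

\paragraph{Constrained RL:}
The zero violation results closest to ours are \cite{liu21,dope,dopeplus} and the work of Zuo and Stradi \cite{zuostradi}. The latter established the rate $\sqrt K/\rho+1/(\rho\Delta)$, with a matching lower bound in these three parameters. We use their plan of first searching for a better baseline, their stopping test, and their device of discarding baseline episodes. The rule for mixing with a baseline is that of Stradi et al.\ \cite{stradi}. Bounded violation without cancellation and without a baseline was obtained in \cite{stradi,morl,flexdome}, the first two by learning a safe policy in an initial phase. Tuning a multiplier over softmax policies is due to Ghosh et al.\ \cite{ghosh} and, with bisection, Kitamura et al.\ \cite{kitamura}.

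The optimal dependence on $S$ was known under weaker safety requirements. Vaswani et al.\ \cite{vaswani} determined the sample complexity with a generative model. Liu, Li, and Yang \cite{lly} gave an online counterpart by combining the technique of \cite{zhang} with a grid of multipliers, and our planner uses the same combination. With a tightened budget, their bounds give the same leading regret term as ours. They control the signed sum of violations at the final episode, so individual episodes may be unsafe.

\paragraph{Unconstrained RL:}
We borrow the union bound over count profiles from Zhang, Chen, Lee, and Du \cite{zhang}. The inverse-count bonus and its approximate optimism come from Lee and Oh \cite{leeoh}. Fixing sample sizes with separate data resembles the subsampling of Li et al.\ \cite{offline}. Our hard instances use the tree of Domingues et al.\ \cite{domingues}. We prove the versions that we need. The new ingredients are the independent audit and its implementation with Markov policies.

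\paragraph{Constrained multi-armed bandits:}
Pacchiano et al.\ \cite{pacchiano} combined optimistic rewards with pessimistic costs and obtained regret proportional to $\sqrt K/\Delta$. Bandits have no transitions, so the factor $\sqrt S$ does not arise there.

\section{Problem formulation}

We consider a finite-horizon CMDP with $S$ states, $A$ actions, horizon $H$, known initial distribution $\mu$, and known budget $\tau\in(0,H]$. We write $x=(s,a,h)$ for a state, action, and step, and set
\[
d:=SAH,\qquad D:=H^3SA .
\]
The transition distribution $P_x$, the mean reward $r(x)\in[0,1]$, and the mean cost $c(x)\in[0,1]$ are unknown. We use the sampling model of \cite[Appendix A]{liu21}.

\begin{assumption}[Sub-Gaussian noise]
Each visit to $x$ returns a reward, a cost, and a next state, drawn independently of the past from a law that depends only on $x$. The reward noise and the cost noise each satisfy $\Eb e^{\lambda\xi}\le e^{\lambda^2/4}$ for all real $\lambda$.
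\end{assumption}

A Markov policy $\pi$ takes action $a$ with probability $\pi(a|s,h)$. Let $q^\pi(x)$ be the probability that it visits $x$. For a function $g$ with values in $[0,1]$, let $V_g^\pi:=\ip{q^\pi}{g}$, and let $V^\pi_{g,h}(s)$ be the corresponding value from state $s$ at step $h$. All value functions vanish at step $H+1$. For a sequence $f=(f_h)$ of functions of the state and $x=(s,a,h)$, we write $P_xf$ and $\Vb_xf$ for the mean and variance of $f_{h+1}$ under $P_x$. We write $\mu f_1$ for the mean of $f_1$ under $\mu$.

A \emph{mixed policy} follows one Markov policy for the whole episode with probability $p$, and another with probability $1-p$. Its occupancy measure and values are the corresponding averages. Some Markov policy has the same occupancy measure \cite{altman}, but computing it requires $P$. We therefore treat the two classes separately.

A policy is \emph{safe} if $V_c^\pi\le\tau$. Let $\pi^*$ maximize $V_r^\pi$ among safe policies.

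\begin{assumption}
The Slater margin $\rho:=\tau-\min_\pi V_c^\pi$ is positive. The agent does not know it.
\end{assumption}

If $\pi^k$ is the policy of episode $k$, define
\[
\Reg(K):=\sum_{k=1}^K\big(V_r^{\pi^*}-V_r^{\pi^k}\big)_+,\qquad
\Vio(K):=\sum_{k=1}^K\big(V_c^{\pi^k}-\tau\big)_+ .
\]
These are at least as large as the signed sums used in \cite{liu21}. We study two cases.

\smallskip
\noindent\textbf{Zero constraint violation case:} The agent is given a Markov policy $\pi^0$ and a number $c^0$ with $V_c^{\pi^0}\le c^0<\tau$. We put $\Delta:=\tau-c^0\le\rho$. With probability at least $1-\delta$, every $\pi^k$ must be safe.

\smallskip
\noindent\textbf{Bounded constraint violation case:} The agent is given neither $\pi^0$ nor $c^0$. With probability at least $1-\delta$, $\Vio(K)$ must be bounded uniformly in $K$.

\smallskip
The notation $\Oc$ hides universal constants. The notation $\tO$ also hides polylogarithmic factors in $S,A,H,K,1/\rho,1/\delta$.

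\section{Zero constraint violation case}
\label{sec:zero}

Our algorithms are built from \emph{runs}. A run has $T$ rounds, each of at least two episodes, and a confidence parameter $\delta'$. It is given a Markov baseline $\pi^b$ and a margin $\gamma\in(0,H]$ with $V_c^{\pi^b}\le\tau-\gamma$. In \emph{reward mode} it tries to solve the CMDP. In \emph{search mode} it looks for a policy with a large margin. With $n^+:=\max\{n,1\}$, set
\[
L:=4\ln\frac{4SAHT}{\delta'},\quad
\eta:=\frac1H\min\Big\{\frac14,\,L^2\sqrt{\frac dT}\Big\},\quad
\varepsilon:=\eta H^2,\quad
b(n):=\eta+\frac{2L}{\eta n^+}.
\]

A run starts with two empty data sets, set 1 for planning and set 2 for auditing. In round $t$ it forms the empirical model $(\hat P^j,\hat r^j,\hat c^j)$ from the \emph{first} $n_t^j(x)$ samples at each $x$ in set $j$. The counts $n_t^j(x)$ are specified below. They are nondecreasing in $t$, at most $T$, and either zero or a power of two. Empirical means are clipped to $[0,1]$. For a zero count, the means are zero and $\hat P_x^j$ is uniform. We write $\lfloor y\rfloor_2$ for the largest of $1,2,4,\dots$ not exceeding $y$, and set $\lfloor y\rfloor_2=0$ if $y<1$.

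\paragraph{Planning.}
For $\theta\in[0,1]$, let $g_\theta:=(1-\theta)r+\theta(1-c)$, and let $\hat g_\theta$ be its estimate from set 1. By backward induction, compute
\begin{equation}\label{eq:plan}
\begin{gathered}
\bar Q^\theta(x):=\min\big\{H,\ \hat g_\theta(x)+b(n_t^1(x))+\hat P^1_x\bar V^\theta\big\},\qquad
\bar V_h^\theta(s):=\max_a\bar Q^\theta(s,a,h),\\
\nu^\theta(a|s,h)\propto\exp\big(A\,\bar Q^\theta(s,a,h)/\eta\big).
\end{gathered}
\end{equation}
Let $\hat C_t(\theta)$ be the cost of $\nu^\theta$ in the model $(\hat P^1,\hat c^1)$.

In search mode, set $\Theta:=\{1\}$ and $\theta_t:=1$. In reward mode, let $\bar\theta:=H/(H+\gamma)$, and let $\Theta$ be the grid that divides $[0,\bar\theta]$ into $\lceil AH/\eta^2\rceil$ equal intervals. Choose $\theta_t$ as follows.
\begin{itemize}
\item If $\hat C_t(0)\le\tau$, take $\theta_t=0$.
\item Otherwise, if $\hat C_t(\bar\theta)>\tau$, take $\theta_t=\bar\theta$.
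\item Otherwise, use bisection to find adjacent grid points $\theta^-<\theta_t$ with $\hat C_t(\theta^-)>\tau\ge\hat C_t(\theta_t)$.
\end{itemize}
The \emph{candidate} is $\nu_t:=\nu^{\theta_t}$. Its optimistic value is $G_t:=\min\{H,\mu\bar V_1^{\theta_t}+\varepsilon\}$. In search mode we also set $\bar\rho_t:=\tau-H+G_t$, an optimistic estimate of $\rho$.

\paragraph{Auditing.}
The cost certificate $U_t$ of the candidate is computed from set 2:
\begin{equation}\label{eq:audit}
\begin{gathered}
Q^U(x):=\min\big\{H,\ \hat c^2(x)+b(n_t^2(x))+\hat P_x^2W^U\big\},\qquad
W_h^U(s):=\sum_a\nu_t(a|s,h)Q^U(s,a,h),\\
U_t:=\min\{H,\mu W_1^U+\varepsilon\}.
\end{gathered}
\end{equation}

\paragraph{Mixed execution.}
Set
\begin{equation}\label{eq:mixed}
z_t:=(U_t-\tau)_+,\qquad p_t:=\frac{\gamma}{\gamma+z_t}.
\end{equation}
In each episode of the round, follow $\nu_t$ with probability $p_t$ and $\pi^b$ otherwise. The round ends when $\nu_t$ has been followed twice. The first of these trajectories is stored in set 1 and the second in set 2. All others are discarded. The counts are $n_t^j(x):=\lfloor N_t^j(x)\rfloor_2$, where $N_t^j(x)$ is the number of samples at $x$ in set $j$ before round $t$. Whatever the value of $U_t$, the planner receives exactly one trajectory of $\nu_t$.

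\paragraph{Markov execution.}
A Markov policy that imitates the mixture generates trajectories whose law depends on $U_t$. To keep this dependence from the planner, we let it use only as many samples as it can predict, from its own data, to be available. Both sets use the same counts $n_t$. Define the substochastic kernel
\[
\tilde P_x(s'):=\Big(\hat P_x^1(s')-\frac{2HL}{n_t^+(x)}\Big)_+ .
\]
Let $\tilde q_t^\pi$ be the occupancy measure of $\pi$ under $\tilde P$, started from $\mu$, and put
\[
\omega_t(\pi):=\sum_x\frac{\tilde q_t^\pi(x)}{n_t^+(x)},\qquad
\kappa_t(\pi):=\frac{32SH^3L}{\gamma}\,\omega_t(\pi).
\]
If $\kappa_t(\pi^b)>\gamma/4$, the round is a \emph{warm-up} round. Set $\nu'_t:=\pi^b$ and execute $\pi^b$ once for each data set. Otherwise the round is \emph{regular}. Set $\nu'_t:=\nu_t$ and
\begin{equation}\label{eq:markov}
\begin{gathered}
z_t:=(U_t+\kappa_t(\nu_t)-\tau)_+,\qquad p_t:=\frac{\gamma}{\gamma+2z_t},\\
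\sigma_t(a|s,h)\propto p_t\,\tilde q_t^{\nu_t}(s,a,h)+(1-p_t)\,\tilde q_t^{\pi^b}(s,a,h),
\end{gathered}
\end{equation}
with $\sigma_t=\nu_t$ wherever the normalizer is zero. Execute the Markov policy $\sigma_t$ for $\lceil1/p_t\rceil$ episodes for set 1, and then for as many episodes for set 2. The counts are
\begin{equation}\label{eq:credit}
n_t(x):=\big\lfloor w_t(x)/4-L\big\rfloor_2,\qquad w_t(x):=\sum_{i<t}\tilde q_i^{\nu'_i}(x).
\end{equation}
This recursion does not involve $U_t$. If a data set ever has fewer than $n_t(x)$ samples at some $x$, the algorithm follows $\pi^b$ forever; we show that this is unlikely. Markov execution is used only in reward mode. Under the other execution rules, all rounds are called regular.

\begin{algorithm}[ht]
\caption{\textbf{One run}}\label{alg:run}
\KwIn{mode, execution rule, $T,\delta',\pi^b,\gamma$}
Start with two empty data sets\;
\For{$t=1,\dots,T$}{
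\emph{(Plan)} Compute $\theta_t,\nu_t,G_t$ from set 1 by \eqref{eq:plan}\;
\emph{(Audit)} Compute $U_t$ from set 2 by \eqref{eq:audit}\;
In search mode, if $\tau-U_t\ge\bar\rho_t/2>0$, return the policy $\nu_t$ and the margin $\tau-U_t$\;
\emph{(Execute)} Play round $t$ by the execution rule and update the counts\;
}
\end{algorithm}

A \emph{stage} is a sequence of runs with $T=1,2,4,\dots$ and $\delta'=\delta/(4T)$. A search stage ends when one of its runs returns a policy. A reward stage continues indefinitely. The two algorithms of this section are the following.
\begin{itemize}
\item \textbf{Audit-Markov} is a reward stage with Markov execution and $(\pi^b,\gamma)=(\pi^0,\Delta)$.
\item \textbf{Audit-Mixed} is a search stage with $(\pi^b,\gamma)=(\pi^0,\Delta)$, followed by a reward stage that uses the returned policy and margin. Both stages use mixed execution.
\end{itemize}
Neither needs to know $K$. Each round solves logarithmically many dynamic programs, at $\Oc(S^2AH)$ operations each.

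\begin{theorem}[Regret and constraint violation bounds for Audit-Markov]\label{thm:markov}
Fix $\delta\in(0,1)$. Audit-Markov executes only Markov policies. With probability at least $1-\delta$, all of them are safe and, for every $K\ge1$,
\[
\Reg(K)=\tO\Big(\frac{H^{2.5}}{\Delta}\sqrt{SAK}+\frac{H^5S^2A}{\Delta\wedge\Delta^2}\Big).
\]
\end{theorem}

\begin{theorem}[Regret and constraint violation bounds for Audit-Mixed]\label{thm:mixed}
Fix $\delta\in(0,1)$. With probability at least $1-\delta$, the mixed policy of every episode of Audit-Mixed is safe and, for every $K\ge1$,
\[
\Reg(K)=\tO\Big(\min\Big\{HK,\ \frac{H^{2.5}}{\rho}\sqrt{SAK}+\frac{H^4SA}{\rho\Delta}\Big\}\Big).
\]
In particular, $\Reg(K)=\tO(H^{2.5}\sqrt{SAK}/\Delta)$ with no additive term.
\end{theorem}

The proofs are in Section \ref{sec:analysis}, with details in Appendices \ref{app:event}--\ref{app:markov}.

\section{Bounded constraint violation case}

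Without a baseline, the candidates of the search cannot be diluted. We use \emph{direct execution}, which is mixed execution with $p_t=1$. A search run with direct execution needs neither $\pi^b$ nor $\gamma$. \textbf{Audit-Free} is a search stage with direct execution, followed by a reward stage with mixed execution that uses the returned policy and margin. With high probability, violations occur only during the search.

\begin{theorem}[Regret and constraint violation bounds for Audit-Free]\label{thm:free}
Fix $\delta\in(0,1)$ and let $L_\rho:=\ln(2SAH^2/(\rho\delta))$. With probability at least $1-\delta$, for every $K\ge1$,
\[
\Reg(K)=\tO\Big(\frac{H^{2.5}}{\rho}\sqrt{SAK}\Big),\qquad
\Vio(K)=\Oc\Big(\frac{H^3SA}{\rho}L_\rho^4\Big).
\]
If the reward stage uses Markov execution instead, then all executed policies are Markov. The same bounds then hold with $\tO(H^5S^2A/(\rho\wedge\rho^2))$ added to the regret.
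\end{theorem}

The violation bound does not depend on $K$, even through a logarithm.

\section{Lower bounds}

The following bounds apply to algorithms that use either Markov or mixed policies. Recall that $D=H^3SA$.

\begin{theorem}[Lower bounds]\label{thm:lower}
There is a universal constant $c_1>0$ such that the following holds. Let $S\ge8$, $A\ge2$, $H\ge3\log_2S$, $0<\Delta\le\rho\le H/16$, and $K\ge1$. Let $\tau=\lfloor H/3\rfloor/2$, and let $\pi^0$ always take the first action.
\begin{enumerate}
\item[(a)] Suppose an algorithm has $\Vio(K)=0$ with probability at least $3/4$ on every CMDP with $V_c^{\pi^0}=\tau-\Delta$. Then on one such CMDP with Slater margin $\rho$, with probability at least $1/2$,
\[
\Reg(K)\ge c_1\min\Big\{HK,\ \frac H\rho\sqrt{DK}+\frac{HD}{\rho\Delta}\Big\}.
\]
\item[(b)] For every algorithm that is given no safe policy, there is a CMDP with Slater margin $\rho$ on which $\sup_m\sum_{k\le m}(V_c^{\pi^k}-\tau)\ge c_1D/\rho$ with probability at least $1/2$.
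\item[(c)] Suppose an algorithm has $\Vio(K)\le c_1\min\{HK,\sqrt{DK}\}$ with probability at least $3/4$ on every CMDP with Slater margin $\rho$. Then on one of them, $\Reg(K)\ge c_1\min\{HK,H\sqrt{DK}/\rho\}$ with probability at least $1/2$.
\end{enumerate}
\end{theorem}

Part (a) matches Theorem \ref{thm:mixed}, and part (b) matches the violation in Theorem \ref{thm:free}. Part (c) shows that the regret in Theorem \ref{thm:free} is optimal, for large $K$, among algorithms with uniformly bounded violation. The proof is in Appendix \ref{app:lower}.

\section{Regret and constraint violation analysis}
\label{sec:analysis}

Appendix \ref{app:event} defines a good event $\Ec$ for each run. Given everything before the run, it has probability at least $1-\delta'$. Since $\sum_T\delta/(4T)=\delta/2$ and there are at most two stages, all good events hold together with probability at least $1-\delta$. We work on this event. For the analysis, a search run that returns early is continued hypothetically to round $T$.

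\subsection{Analysis of one run (Algorithm \ref{alg:run})}

The bonus $b$ contains no term that pays for uniformity over policies. The estimates are nevertheless valid.

\begin{lemma}\label{lem:valid}
On $\Ec$, every round satisfies $V_c^{\nu_t}\le U_t$ and $\max_\pi V^\pi_{g_{\theta_t}}\le G_t$.
\end{lemma}

We can therefore measure the error of round $t$ by a sum of nonnegative terms,
\begin{equation}\label{eq:error}
e_t:=\big(U_t-V_c^{\nu_t}\big)+\big(G_t-V^{\nu_t}_{g_{\theta_t}}\big)+\big|\hat C_t(\theta_t)-V_c^{\nu_t}\big|+\varepsilon .
\end{equation}

\begin{lemma}\label{lem:sum}
On $\Ec$, under mixed or direct execution, $\sum_{t\le T}e_t=\Oc(L^2\sqrt{DT})$. Under Markov execution, the sum over regular rounds is $\Oc(L^2\sqrt{DT}+L^3H^4S^2A)$.
\end{lemma}

\begin{lemma}\label{lem:candidate}
On $\Ec$, in reward mode,
\[
U_t-\tau\le2e_t,\qquad V_r^{\pi^*}-V_r^{\nu_t}\le2He_t/\gamma .
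\]
In search mode, $\bar\rho_t\ge\rho$ and $\bar\rho_t-(\tau-U_t)\le e_t$.
\end{lemma}

These three lemmas are proved in Appendix \ref{app:run}. A run with parameter $T\ge2$ starts only after at least $T$ episodes. Hence the first $K$ episodes involve only runs with $T\le K$, and the sum of $\sqrt T$ over these runs is $\Oc(\sqrt K)$.

\subsection{Analysis of Audit-Markov}

The next lemma, proved in Appendix \ref{app:markov}, controls the effect of replacing a mixture by $\sigma_t$.

\begin{lemma}\label{lem:convert}
On $\Ec$, Markov execution never lacks samples, and $\sum_{t\le T}\kappa_t(\nu'_t)=\Oc(L^3H^4S^2A/\gamma)$. In every regular round, for $g\in\{r,c\}$,
\[
\big|V_g^{\sigma_t}-p_tV_g^{\nu_t}-(1-p_t)V_g^{\pi^b}\big|\le p_t\kappa_t(\nu_t)+(1-p_t)\gamma/2 .
\]
\end{lemma}

\paragraph{Constraint violation analysis.}
Warm-up rounds execute $\pi^b$, which is safe. In a regular round, Lemmas \ref{lem:valid} and \ref{lem:convert} and the choice \eqref{eq:markov} give
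\[
V_c^{\sigma_t}\le p_t\big(U_t+\kappa_t(\nu_t)\big)+(1-p_t)(\tau-\gamma/2)\le\tau+p_tz_t-(1-p_t)\gamma/2=\tau .
\]

\paragraph{Regret of reward analysis.}
Each warm-up round has $\kappa_t(\nu'_t)>\gamma/4$ and regret at most $2H$. Its regret is thus at most $8H\kappa_t(\nu'_t)/\gamma$.

A regular round has at most $4/p_t$ episodes, and $(1-p_t)/p_t=2z_t/\gamma$. By Lemma \ref{lem:convert} and $\gamma\le H$, its regret is at most
\[
4\Big[\big(V_r^{\pi^*}-V_r^{\nu_t}\big)_++\kappa_t(\nu_t)+\frac{3Hz_t}{\gamma}\Big]
=\Oc\Big(\frac H\gamma\big(e_t+\kappa_t(\nu_t)\big)\Big),
\]
where the last step uses Lemma \ref{lem:candidate}. By Lemmas \ref{lem:sum} and \ref{lem:convert}, the regret of the run is
\begin{equation}\label{eq:markovrun}
\Oc\Big(\frac H\gamma L^2\sqrt{DT}+\frac{L^3H^5S^2A}{\gamma\wedge\gamma^2}\Big).
\end{equation}
Summing over runs with $\gamma=\Delta$ proves Theorem \ref{thm:markov}. \qed

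\subsection{Analysis of Audit-Mixed and Audit-Free}

\begin{lemma}\label{lem:search}
On the good events, a search stage with mixed or direct execution returns a policy $\pi^b$ and a margin $\gamma\ge\rho/2$ with $V_c^{\pi^b}\le\tau-\gamma$. Its runs have $\Oc(L_\rho^4D/\rho^2)$ rounds in total. Over these rounds, $\sum_t(U_t-\tau)_+=\Oc(L_\rho^4D/\rho)$.
\end{lemma}

\begin{proof}
A returned margin is valid by Lemma \ref{lem:valid}, and it is at least $\bar\rho_t/2\ge\rho/2$. If the test fails in round $t$, Lemma \ref{lem:candidate} gives $e_t>\bar\rho_t/2\ge\rho/2$. By Lemma \ref{lem:sum}, a run that does not return has $T\rho=\Oc(L^2\sqrt{DT})$. Since $L=4\ln(16SAHT^2/\delta)$, this forces $T=\Oc(L_\rho^4D/\rho^2)$. The stage therefore ends by a run of this size, and all its runs have $L=\Oc(L_\rho)$. Finally, Lemma \ref{lem:candidate} gives $(U_t-\tau)_+\le e_t$. Summing Lemma \ref{lem:sum} over the runs gives the last claim.
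\end{proof}

\paragraph{Constraint violation analysis.}
By \eqref{eq:mixed} and Lemma \ref{lem:valid}, an episode under mixed execution has cost at most $p_t(\tau+z_t)+(1-p_t)(\tau-\gamma)=\tau$. Thus Audit-Mixed has no violation. Audit-Free has none in its reward stage, under either execution rule. Each of its search rounds contributes at most $2(U_t-\tau)_+$, so Lemma \ref{lem:search} gives the bound on $\Vio(K)$.

\paragraph{Regret of reward analysis.}
Under mixed execution, let $m_t$ be the number of episodes in round $t$, and define
\[
(y_t,Y):=\begin{cases}
\big((V_r^{\pi^*}-V_r^{\nu_t})_++Hz_t/\gamma,\ \ 2H^2/\gamma\big)&\text{in reward mode},\\
\big(1/p_t,\ \ 2H/\gamma\big)&\text{in search mode}.
\end{cases}
\]
Then $0\le y_t\le Y$. The good event includes the inequality
\begin{equation}\label{eq:wait}
\sum_{t\le T}m_tp_ty_t\le4\sum_{t\le T}y_t+2YL .
\end{equation}

In reward mode, $1-p_t=p_tz_t/\gamma$, so an episode of round $t$ has regret at most $p_ty_t$. Lemma \ref{lem:candidate} gives $y_t\le4He_t/\gamma$. By \eqref{eq:wait} and Lemma \ref{lem:sum}, a run has regret $\Oc(HL^2\sqrt{DT}/\gamma)$. Since $\gamma\ge\rho/2$, the reward stage contributes $\tO(H\sqrt{DK}/\rho)$ for both algorithms.

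In the search stage of Audit-Mixed, the left side of \eqref{eq:wait} is the number of episodes of the run, and $y_t=1+z_t/\Delta$. By Lemma \ref{lem:search}, the stage lasts
\[
\tO\Big(\frac D{\rho^2}+\frac D{\rho\Delta}+\frac H\Delta\Big)=\tO\Big(\frac D{\rho\Delta}\Big)
\]
episodes, each with regret at most $H$. Together with $\Reg(K)\le HK$, this proves the main bound of Theorem \ref{thm:mixed}. Its last assertion follows from $\min\{K,D/(\rho\Delta)\}\le\sqrt{DK}/\Delta$.

The search stage of Audit-Free lasts $\tO(D/\rho^2)$ episodes. Its contribution to $\Reg(K)$ is at most $H\min\{K,\tO(D/\rho^2)\}=\tO(H\sqrt{DK}/\rho)$. For the Markov variant, bound the reward stage by \eqref{eq:markovrun}. This proves Theorem \ref{thm:free}. \qed

\section{Concluding remarks}

We have determined, up to logarithmic factors, the minimax regret of learning a tabular CMDP safely in every episode. We have also determined the smallest total violation that is possible without a safe policy. Both results rest on a certificate that controls the pace of learning without affecting the sequence of candidates.

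Two questions remain. With Markov policies our bound has an additive term of order $S^2$, and we do not know whether it is necessary. Also, the planner uses a one-dimensional grid of multipliers, so a logarithmic dependence on the number of constraints would need a further idea.

\appendix

\section{High probability good event $\Ec$}
\label{app:event}

Fix a run and condition on everything before it. For each $j\in\{1,2\}$ and each $x$, draw in advance an infinite i.i.d.\ list of outcomes at $x$, with all lists independent. Call the lists with index $j$ \emph{table $j$}. The $i$-th sample stored at $x$ in set $j$ is the $i$-th entry of the corresponding list. The initial states and random actions of stored trajectories come from two independent sequences of seeds, one for each set. Coin tosses and discarded trajectories use further independent randomness. This construction gives the run its correct law. A subscript $(x,n)$ denotes an estimate from the first $n$ entries at $x$.

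Under Markov execution, we define $n_t,\nu_t,U_t$, and the related quantities by reading the tables, whether or not the entries have been collected. Lemma \ref{lem:occupancy} shows that on $\Ec$ the algorithm computes these same quantities.

\begin{lemma}[Independence]\label{lem:indep}
The sequence $(\nu_1,\dots,\nu_T)$ is independent of table 2.
\end{lemma}

\begin{proof}
Under mixed or direct execution, $\nu_t$ is a function of the first $t-1$ trajectories in set 1. The next such trajectory is generated by $\nu_t$, table 1, and the $t$-th seed of set 1. Under Markov execution, table 1 and $w_t$ determine $n_t,\nu_t,\tilde P,\nu'_t$, and hence $w_{t+1}$. In both cases, induction shows that all candidates are functions of table 1 and the seeds of set 1.
\end{proof}

Define $\phi(v):=v-\eta(2Hv-v^2)$ on $[0,H]$. Since $\eta H\le1/4$, this function is convex and satisfies
\begin{equation}\label{eq:phi}
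\phi(0)=0,\qquad \tfrac12\le\phi'\le1,\qquad v-\varepsilon\le\phi(v)\le v .
\end{equation}
Let $V^{*,\theta}$ be the sequence of optimal value functions for reward $g_\theta$ in the true MDP. In round $t$, let $W_h^\theta(s):=\sum_a\nu^\theta(a|s,h)\bar Q^\theta(s,a,h)$, and let $\hat W^\theta$ be the sequence of value functions of $\nu^\theta$ in the model $(\hat P^1,\hat c^1)$. Below, $n$ ranges over zero and the powers of two up to $T$. There are at most $L$ such values.

\paragraph{Good event $\Ec$.} This is the event that the following hold for all indices.
\begin{enumerate}
\item[(E1)] $|\hat g^j_{x,n}-g(x)|\le\eta+L/(\eta n^+)$ for $g\in\{r,c\}$.
\item[(E2)] $|\hat P^1_{x,n}(s')-P_x(s')|\le\sqrt{2P_x(s')L/n^+}+L/n^+$.
\item[(E3)] $(P_x-\hat P^j_{x,n})f\le\eta\Vb_xf+L/(\eta n^+)$. Here $f=\phi(V^{*,\theta})$ with $\theta\in\Theta$ if $j=1$, and $f=(\phi(V^{\nu_t}_{c,h}))_h$ with $t\le T$ if $j=2$.
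\item[(E4)] There are numbers $Z^j_{x,n}\ge0$ with $\sum_{x,n}Z^j_{x,n}\le3dL^3$ such that in every round $t$, with $n=n_t^j(x)$,
\[
|(\hat P^j_{x,n}-P_x)W|\le\eta\Vb_xW+\frac{L+Z^j_{x,n}}{\eta n^+}.
\]
Here $W\in\{W^{\theta_t},\hat W^{\theta_t}\}$ if $j=1$, and $W=W^U$ if $j=2$.
\item[(E5)] Sum $q^\pi(x)$ over the trajectories stored in set $j$ before round $t$, where $\pi$ is the Markov policy that generated the trajectory. The result is at most $2N_t^j(x)+2L$.
\item[(E6)] Under mixed execution, \eqref{eq:wait} holds.
\end{enumerate}

\begin{lemma}
$\Pb(\Ec)\ge1-\delta'$.
\end{lemma}

\begin{proof}
The inequalities in (E1)--(E4) are trivial for $n=0$, and we set $Z^j_{x,0}=0$. Also, $1/\eta\le4H\sqrt T$ gives $|\Theta|\le18AH^3T$.

\emph{(E1) and (E2).} The sub-Gaussian tail bound and $\sqrt{L/n}\le\eta+L/(\eta n)$ show that (E1) fails with probability at most $8dTe^{-L}$. By Bernstein's inequality, (E2) fails with probability at most $2SdTe^{-L}$.

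\emph{(E3).} For a fixed $f$ with values in $[0,H]$, the inequality $e^y\le1+y+y^2$ for $|y|\le1$ gives
\begin{equation}\label{eq:mgf}
\Eb\exp\Big(\eta n\big[\pm(\hat P^j_{x,n}-P_x)f-\eta\Vb_xf\big]\Big)\le1 .
\end{equation}
The functions in (E3) are deterministic for $j=1$. For $j=2$ they are independent of table 2, by Lemma \ref{lem:indep}. Markov's inequality bounds the failure probability by $dT(|\Theta|+T)e^{-L}$.

\emph{(E4).} We adapt the profile argument of \cite{zhang}. A \emph{profile} is a coordinatewise nondecreasing sequence $(n_t)_{t\le T}$ of count vectors with the allowed values. It is determined by the first round, if any, in which each coordinate reaches each value. There are therefore at most $(T+1)^{dL}\le e^{dL^2}$ profiles.

Fix a profile. For $j=1$, let $\mathcal W$ consist of the sequences $W^\theta$ and $\hat W^\theta$ computed from table 1 with counts $n_t$, for all $t\le T$ and $\theta\in\Theta$. For $j=2$, condition on the candidates, and let $\mathcal W$ consist of the sequences $W^U$ computed from table 2 with policy $\nu_t$ and counts $n_t$, for all $t\le T$. In both cases $1+2|\mathcal W|\le e^L$. Each member of $\mathcal W$ is computed by backward induction, so its component at step $h+1$ depends only on the lists at steps after $h$. For $n\ge1$, define
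\[
Z_{x,n}:=\max_{W\in\mathcal W}\ \eta n\Big(|(\hat P^j_{x,n}-P_x)W|-\eta\Vb_xW\Big)_+ .
\]
Fix $n$ and condition on the lists at steps after $h$. The variables $Z_{x,n}$ at later steps are then fixed. Those at step $h$ are independent, and \eqref{eq:mgf} bounds the conditional mean of each $e^{Z_{x,n}}$ by $1+2|\mathcal W|\le e^L$. Integrating out steps $1,\dots,H$ in this order gives $\Eb\exp(\sum_xZ_{x,n})\le e^{dL}$.

It follows that $\sum_xZ_{x,n}\le3dL^2$ for all profiles and all $n$, except with probability $Le^{dL^2+dL-3dL^2}\le e^{-L}$. Applying this to the realized profile gives (E4).

\emph{(E5) and (E6).} For (E5), apply Lemma \ref{lem:mart} to the indicators that successive trajectories in set $j$ visit $x$. The total failure probability is at most $2de^{-L}$. For (E6), let $X_k=y_t/Y$ if episode $k$ belongs to round $t$ and its coin selects $\nu_t$, and let $X_k=0$ otherwise. The conditional mean of $X_k$ is $p_ty_t/Y$, and $\sum_kX_k=2\sum_ty_t/Y$. Lemma \ref{lem:mart} gives \eqref{eq:wait} except with probability $e^{-L}$.

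The failure probabilities add up to at most $34S^2A^2H^4T^2e^{-L}\le\delta'$.
\end{proof}

\section{Details of analysis for one run}
\label{app:run}

\begin{proof}[Proof of Lemma \ref{lem:valid}]
Let $(j,g,V)$ be either $(1,g_{\theta_t},V^{*,\theta_t})$ or $(2,c,(V^{\nu_t}_{c,h})_h)$, and put $n=n_t^j(x)$. Since $\phi$ is quadratic and $1$-Lipschitz,
\[
P_x\phi(V)=\phi(P_xV)+\eta\Vb_xV,\qquad \Vb_x\phi(V)\le\Vb_xV .
\]
Thus (E3) gives $\hat P_x^j\phi(V)\ge\phi(P_xV)-L/(\eta n^+)$. With (E1) and \eqref{eq:phi}, we obtain
\[
\min\big\{H,\ \hat g^j(x)+b(n)+\hat P^j_x\phi(V)\big\}\ge\min\big\{H,\ g(x)+\phi(P_xV)\big\}\ge\phi\big(g(x)+P_xV\big).
\]
Backward induction now gives $\bar V_h^{\theta_t}\ge\phi(V_h^{*,\theta_t})$, because $\phi$ is increasing. It also gives $W_h^U\ge\phi(V^{\nu_t}_{c,h})$, by Jensen's inequality over the action. Both claims follow from $\phi(v)\ge v-\varepsilon$ and the fact that true values are at most $H$.
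\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sum}]
With $n=n_t^j(x)$, define
\[
u_t^j(x):=\min\Big\{2H,\ 3\eta+\frac{4L+Z^j_{x,n}}{\eta n^+}\Big\}.
\]
The entropy bound for the softmax gives $\bar V_h^\theta\le W_h^\theta+\eta(\ln A)/A\le W_h^\theta+\eta$. By \eqref{eq:plan}, (E1), and (E4), for $\theta=\theta_t$,
\[
\bar Q^\theta(x)-g_\theta(x)-P_xW^\theta\le\eta\Vb_xW^\theta+u_t^1(x).
\]
In the same way,
\begin{align*}
Q^U(x)-c(x)-P_xW^U&\le\eta\Vb_xW^U+u_t^2(x),\\
\big|\hat c^1(x)+\hat P_x^1\hat W^\theta-c(x)-P_x\hat W^\theta\big|&\le\eta\Vb_x\hat W^\theta+u_t^1(x).
\end{align*}
The cap in $u_t^j$ is allowed because each left side is at most $2H$. Three applications of Lemma \ref{lem:absorb} yield
\begin{equation}\label{eq:et}
e_t\le15\varepsilon+4\ip{q^{\nu_t}}{u_t^1}+2\ip{q^{\nu_t}}{u_t^2}.
\end{equation}

Put $v_t:=q^{\nu_t}$ under mixed or direct execution, and $v_t:=\tilde q_t^{\nu'_t}$ under Markov execution. We claim that, for all $j,x,n$,
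\begin{equation}\label{eq:cover}
\sum_{t:\,n_t^j(x)=n}v_t(x)\le13Ln^+ .
\end{equation}
Let $t$ be the last round in the sum. Under mixed or direct execution, $N_t^j(x)<2n^+$, so (E5) bounds the sum by $4n^++2L+1$. Under Markov execution, \eqref{eq:credit} bounds it by $w_t(x)+1\le8n^++4L+1$. This proves the claim.

From \eqref{eq:cover} and (E4),
\[
\sum_t\ip{v_t}{u_t^j}\le3\eta HT+\frac{13L}{\eta}\sum_{x,n}\big(4L+Z^j_{x,n}\big)=\Oc\Big(\varepsilon T+\frac{dL^4}{\eta}\Big).
\]
Suppose $\eta H=L^2\sqrt{d/T}$. Then $\varepsilon T=dL^4/\eta=L^2\sqrt{DT}$, and \eqref{eq:et} proves the lemma for mixed and direct execution. In a regular round of Markov execution, Lemma \ref{lem:occupancy} gives
\[
\ip{q^{\nu_t}}{u_t^j}\le3\ip{v_t}{u_t^j}+48SH^3L\,\omega_t(\nu'_t).
\]
Moreover, \eqref{eq:cover} implies
\begin{equation}\label{eq:omega}
\sum_{t\le T}\omega_t(\nu'_t)\le13dL^2 .
\end{equation}
These two bounds give the additional term $\Oc(L^3H^4S^2A)$.

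In the remaining case, $\eta H=1/4$ and $T\le16dL^4$. Since $e_t\le4H$, we then have $\sum_te_t\le4HT\le16L^2\sqrt{DT}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:candidate}]
In search mode, $V^\pi_{g_1}=H-V_c^\pi$. Lemma \ref{lem:valid} gives $G_t\ge H-\tau+\rho$, that is, $\bar\rho_t\ge\rho$. The quantity $\bar\rho_t-(\tau-U_t)=G_t-H+U_t$ is the sum of the first two terms of \eqref{eq:error}.

Now consider reward mode. Backward induction in \eqref{eq:plan} gives $\|\bar Q^\theta-\bar Q^{\theta'}\|_\infty\le H|\theta-\theta'|$. The softmax map is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$. At adjacent grid points, the action distributions therefore differ by at most $AH|\theta-\theta'|/\eta\le\eta$ in total variation. By coupling, the two values of $\hat C_t$ differ by at most $\eta H^2=\varepsilon$. The choice of $\theta_t$ thus ensures
\begin{equation}\label{eq:slack}
\theta_t>0\ \Rightarrow\ \hat C_t(\theta_t)\ge\tau-\varepsilon,\qquad
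\theta_t<\bar\theta\ \Rightarrow\ \hat C_t(\theta_t)\le\tau .
\end{equation}

Let $a_t:=G_t-V^{\nu_t}_{g_{\theta_t}}$. By Lemma \ref{lem:valid}, every policy $\pi$ satisfies
\begin{equation}\label{eq:lagr}
(1-\theta_t)\big(V_r^\pi-V_r^{\nu_t}\big)+\theta_t\big(V_c^{\nu_t}-V_c^\pi\big)\le a_t .
\end{equation}
Taking $\pi=\pi^*$ and using \eqref{eq:slack} gives
\[
(1-\theta_t)\big(V_r^{\pi^*}-V_r^{\nu_t}\big)\le a_t+\theta_t\big(\tau-V_c^{\nu_t}\big)\le e_t .
\]
The reward bound follows from $1-\theta_t\ge\gamma/(2H)$.

If $\theta_t<\bar\theta$, then \eqref{eq:slack} gives $V_c^{\nu_t}-\tau\le|\hat C_t(\theta_t)-V_c^{\nu_t}|$. If $\theta_t=\bar\theta$, take $\pi=\pi^b$ in \eqref{eq:lagr} to get
\[
\bar\theta\big(V_c^{\nu_t}-\tau+\gamma\big)\le a_t+(1-\bar\theta)H=a_t+\bar\theta\gamma .
\]
Since $\bar\theta\ge1/2$, this gives $V_c^{\nu_t}-\tau\le2a_t$. In either case, adding $U_t-V_c^{\nu_t}$ yields $U_t-\tau\le2e_t$.
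\end{proof}

\section{Details of analysis for Markov execution}
\label{app:markov}

Induction on $h$ in \eqref{eq:markov} shows that, in a regular round,
\begin{equation}\label{eq:linear}
\tilde q_t^{\sigma_t}=p_t\,\tilde q_t^{\nu_t}+(1-p_t)\,\tilde q_t^{\pi^b}.
\end{equation}
Indeed, the state masses at each step agree by linearity, and $\sigma_t$ divides them among the actions in the required proportions.

\begin{lemma}\label{lem:occupancy}
On $\Ec$, for every round $t$ and Markov policy $\pi$, there is a function $\zeta\ge0$ such that
\[
\tilde q_t^\pi\le2q^\pi,\qquad q^\pi\le3\tilde q_t^\pi+\zeta,\qquad \sum_x\zeta(x)\le24SH^2L\,\omega_t(\pi).
\]
Moreover, $N_t^j(x)\ge n_t(x)$ for all $j,t,x$.
\end{lemma}

\begin{proof}
Write $n=n_t(x)$. By (E2), $|\hat P_x^1(s')-P_x(s')|\le P_x(s')/(2H)+2HL/n^+$. Hence, entrywise,
\[
\tilde P_x\le\Big(1+\frac1{2H}\Big)P_x,\qquad P_x\le\Big(1+\frac1H\Big)\tilde P_x+\frac{8HL}{n^+}.
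\]
The first inequality gives $\tilde q_t^\pi\le e^{1/2}q^\pi\le2q^\pi$.

Let $q^-$ be the occupancy measure of $\pi$ under the kernel $\min\{P,(1+1/H)\tilde P\}$. Then $q^-\le q^\pi$ and $q^-\le3\tilde q_t^\pi$. By the second inequality, row $x$ of this kernel loses mass at most $8SHL/n_t^+(x)$. The total mass lost before any given step is therefore at most $24SHL\,\omega_t(\pi)$. Take $\zeta=q^\pi-q^-$ and sum over the $H$ steps.

For the last claim, suppose that no samples were lacking before round $t$. By \eqref{eq:linear}, each earlier regular round $i$ has
\[
\lceil1/p_i\rceil\,q^{\sigma_i}\ge\frac{\tilde q_i^{\sigma_i}}{2p_i}\ge\frac12\tilde q_i^{\nu'_i}.
\]
Each earlier warm-up round has $q^{\pi^b}\ge\frac12\tilde q_i^{\nu'_i}$. Now (E5) gives $N_t^j(x)\ge w_t(x)/4-L$, and hence $N_t^j(x)\ge n_t(x)$. Induction on $t$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:convert}]
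The first two claims follow from Lemma \ref{lem:occupancy} and \eqref{eq:omega}. For the third, fix a regular round and drop the index $t$.

Telescoping the Bellman equation gives, for every Markov policy $\pi$,
\[
V_g^\pi-\ip{\tilde q^\pi}{g}=\sum_x\tilde q^\pi(x)\,(P_x-\tilde P_x)V^\pi_{g,\cdot}\,.
\]
Put $f_h:=V^\sigma_{g,h}-V^\nu_{g,h}$ and $f'_h:=V^\sigma_{g,h}-V^{\pi^b}_{g,h}$. By \eqref{eq:linear},
\begin{equation}\label{eq:diff}
V_g^\sigma-pV_g^\nu-(1-p)V_g^{\pi^b}
=p\sum_x\tilde q^\nu(x)(P_x-\tilde P_x)f+(1-p)\sum_x\tilde q^{\pi^b}(x)(P_x-\tilde P_x)f' .
\end{equation}

Let $F$ have values in $[-H,H]$, and write $n=n(x)$. We have $(P_x-\hat P_x^1)F=(P_x-\hat P^1_x)(F-P_xF)$ and $\|\hat P_x^1-\tilde P_x\|_1\le2SHL/n^+$. By (E2) and the Cauchy--Schwarz inequality, for every $\beta>0$,
\begin{equation}\label{eq:uniform}
|(P_x-\tilde P_x)F|\le\sqrt{\frac{2SL\,\Vb_xF}{n^+}}+\frac{4SH^2L}{n^+}
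\le\beta\,\Vb_xF+\frac{SL/(2\beta)+4SH^2L}{n^+}.
\end{equation}
This bound is uniform in $F$ and so contains a factor $\sqrt S$. It will affect only the additive term of the regret, because the variances in \eqref{eq:diff} are essentially proportional to $1-p$, as we now show.

Write $\sigma(\cdot|s,h)=(1-\alpha)\nu(\cdot|s,h)+\alpha\,\pi^b(\cdot|s,h)$, where $\alpha=\alpha(s,h)$ is the share of the baseline in the normalizer of \eqref{eq:markov}. Set $\alpha=0$ if the normalizer is zero. At each $(s,h)$,
\[
p\,\alpha\sum_a\tilde q^\nu(s,a,h)\le(1-p)\sum_a\tilde q^{\pi^b}(s,a,h),
\]
and so $p\ip{\tilde q^\nu}{\alpha}\le(1-p)H$.

Let $(s_h)$ be a trajectory of $\nu$ in the true MDP, and let $\bar f_h(s)$ be the mean of $f_{h+1}$ after one step of $\nu$ from $(s,h)$. The difference $f_h(s)-\bar f_h(s)$ compares the averages of the action values of $\sigma$ under $\sigma(\cdot|s,h)$ and under $\nu(\cdot|s,h)$. Its absolute value is thus at most $H\alpha(s,h)$. By Jensen's inequality and $f_{H+1}=0$,
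\[
\sum_xq^\nu(x)\Vb_xf
\le\sum_h\Eb\big[f_{h+1}(s_{h+1})^2-\bar f_h(s_h)^2\big]
\le\sum_h\Eb\big[f_h(s_h)^2-\bar f_h(s_h)^2\big]
\le2H^2\ip{q^\nu}{\alpha}.
\]
Both comparisons in Lemma \ref{lem:occupancy} then give
\[
p\sum_x\tilde q^\nu(x)\Vb_xf\le12H^3(1-p)+96SH^4L\,p\,\omega(\nu).
\]
We also have the trivial bound $\sum_x\tilde q^{\pi^b}(x)\Vb_xf'\le H^3$.

Apply \eqref{eq:uniform} with $\beta=\gamma/(52H^3)$. The absolute value of \eqref{eq:diff} is at most
\[
\frac{\gamma(1-p)}4+\Big(2\gamma SHL+\frac{26SH^3L}{\gamma}+4SH^2L\Big)\big(p\,\omega(\nu)+(1-p)\,\omega(\pi^b)\big).
\]
Since $\gamma\le H$, this is at most $p\kappa(\nu)+(1-p)(\gamma/4+\kappa(\pi^b))$. In a regular round $\kappa(\pi^b)\le\gamma/4$, which completes the proof.
\end{proof}

\section{Details of analysis for the lower bounds}
\label{app:lower}

\paragraph{The instances.}
Let $B:=\lfloor H/3\rfloor$ and $\ell:=\lfloor\log_2S\rfloor-2$. The hypotheses give $B\ge H/4$, $\tau=B/2$, and $\rho\le B/4$. The states are a start state, a waiting state, a binary tree of depth $\ell$, and three absorbing states $s_{\rm exit},s_+,s_-$. Their number is $2^{\ell+1}+4\le S$, and any other states are unreachable.

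At step 1, the first action leads to $s_{\rm exit}$ and all others lead to the waiting state. In the waiting state, the first action stays there if $h\le B$. Every other choice leads to the root of the tree. At an internal node, the first action moves left and the others move right. A leaf is thus reached at one of the $B$ steps $\ell+3,\dots,\ell+B+2$. An \emph{arm} consists of a leaf, an action, and such a step. The number of arms is
\[
M=2^\ell AB\ge\max\{12,\ SAH/32\}.
\]
Arm $i$ leads to $s_-$ with probability $1/2+v_i/B$ and to $s_+$ otherwise, where $|v_i|\le B/4$.

Rewards and costs are noiseless, and they vanish outside the last $B$ steps. Since $2B+\ell+2\le H$, these steps are spent in an absorbing state. During them, $s_+$ and $s_-$ both give reward 1 per step, and their costs per step are 0 and 1 respectively. The state $s_{\rm exit}$ gives no reward. Its cost per step is $(\tau-u_1)/B$ for the first action and $(\tau-u_2)/B$ for the others, where $|u_1|,|u_2|\le B/4$.

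Every episode therefore either exits and earns nothing, or pulls one arm $i$ and earns $B$ at expected cost $\tau+v_i$. The probability that a given policy pulls a given arm is the same in all instances. Let $y_k$ be the probability that $\pi^k$ pulls some arm.

A \emph{family} is specified by $(u_1,u_2,v,v')$. In its instance 0, all arms have $v_i=v$. Instance $i$ differs only in having $v_i=v'$. Let $N_i$ be the number of pulls of arm $i$ in the first $m-1$ episodes. By the chain rule and $\mathrm{kl}(a,b)\le(a-b)^2/(b(1-b))$, the laws $\Pb_0$ and $\Pb_i$ of $(\pi^1,\dots,\pi^m)$ satisfy
\begin{equation}\label{eq:kl}
\mathrm{KL}(\Pb_0\|\Pb_i)\le6\,\frac{(v-v')^2}{B^2}\,\Eb_0N_i .
\end{equation}
If the right side is at most $1/32$, Pinsker's inequality bounds their total variation distance by $1/8$.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
\emph{First family.} Take $u_1=\Delta$, $u_2=\rho$, $v=\frac B{16}\min\{1,\sqrt{M/K}\}$, and $v'=0$. All instances have Slater margin $\rho$ and $V_c^{\pi^0}=\tau-\Delta$. For small enough $c_1$, the hypothesis of either (a) or (c) implies that $\Vio(K)\le Kv/2$ with probability at least $3/4$ in instance 0. In that instance, $V_c^{\pi^k}-\tau\ge y_kv-(1-y_k)\rho$. Hence the event
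\[
E:=\Big\{\sum_{k\le K}(1-y_k)\ge\frac{Kv}{2(v+\rho)}\Big\}
\]
has $\Pb_0(E)\ge3/4$.

Take $m=K$ and choose $i$ with $\Eb_0N_i\le K/M$. The right side of \eqref{eq:kl} is at most $6/256<1/32$, so $\Pb_i(E)\ge5/8$. In instance $i$, arm $i$ is safe and the optimal reward is $B$. On $E$,
\[
\Reg(K)=B\sum_{k\le K}(1-y_k)\ge\frac{BK}4\min\Big\{1,\frac v\rho\Big\}
\ge\min\Big\{\frac{BK}{16},\ \frac{B^2\sqrt{MK}}{64\rho}\Big\}.
\]
This is $\Omega(\min\{HK,H\sqrt{DK}/\rho\})$, which proves (c).

\emph{Second family.} Take $u_1=u_2=\Delta$, $v=\rho$, and $v'=-\rho$. All instances have $V_c^{\pi^0}=\tau-\Delta$. Each instance $i\ge1$ has Slater margin $\rho$ and optimal reward $B$. Let
\[
m:=\min\Big\{K,\ \Big\lceil\frac{MB^2}{1600\rho\Delta}\Big\rceil\Big\},\qquad
E:=\Big\{y_k\le\frac{\Delta}{\Delta+\rho}\text{ for all }k\le m\Big\}.
\]
In instance 0, the inequality in $E$ says exactly that $\pi^k$ is safe. The hypothesis of (a) thus gives $\Pb_0(E)\ge3/4$.

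Modify the algorithm so that it executes $\pi^0$ forever once it proposes a policy that breaks this inequality. The probability of $E$, viewed as an event about the proposed policies, is unchanged in every instance. For the modified algorithm, some arm has $\Eb_0N_i\le(m-1)\Delta/(\rho M)$. The right side of \eqref{eq:kl} is then at most $24/1600$, so $\Pb_i(E)\ge5/8$. On $E$, the original algorithm has $y_k\le1/2$ for $k\le m$, and therefore
\[
\Reg(K)\ge\frac{Bm}2=\Omega\Big(\min\Big\{HK,\ \frac{HD}{\rho\Delta}\Big\}\Big).
\]
Choosing whichever of the first two families gives the larger bound proves (a).

\emph{Third family.} Take $u_1=u_2=-\rho$, $v=\rho$, $v'=-\rho$, and $m:=\lceil MB^2/(1600\rho^2)\rceil$. Each instance $i\ge1$ has Slater margin $\rho$. Instance 0 is infeasible and serves only as a reference measure.

Let $Y_i$ be the sum over $k\le m$ of the probability that $\pi^k$ pulls arm $i$. Choose $i$ with $\Eb_0Y_i\le m/M$. By Markov's inequality, $\Pb_0(Y_i\le m/4)\ge1-4/M\ge2/3$. The right side of \eqref{eq:kl} is zero if $m=1$. Otherwise $\Eb_0N_i\le m/M\le2(m-1)/M$, and it is at most $48/1600<1/32$. Hence $\Pb_i(Y_i\le m/4)\ge1/2$. On this event, in instance $i$,
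\[
\sum_{k\le m}\big(V_c^{\pi^k}-\tau\big)=\rho m-2\rho Y_i\ge\frac{\rho m}2=\Omega(D/\rho).
\]
This proves (b).
\end{proof}

\section{Other supporting lemmas}

The first lemma is a form of the total variance argument used in \cite{azar,leeoh}.

\begin{lemma}\label{lem:absorb}
Let $\pi$ be a Markov policy. Let $g,Q,u$ be functions of $x$ with $0\le g\le1$, $0\le Q\le H$, and $u\ge0$. Put $W_h(s):=\sum_a\pi(a|s,h)Q(s,a,h)$ and $W_{H+1}:=0$. If
\[
Q(x)-g(x)-P_xW\le\eta\Vb_xW+u(x)\quad\text{for all }x,
\]
then $\mu W_1-V_g^\pi\le4\varepsilon+2\ip{q^\pi}{u}$. If the hypothesis holds with an absolute value on its left side, then so does the conclusion.
\end{lemma}

\begin{proof}
Let $\Sigma:=\sum_xq^\pi(x)\Vb_xW$. Shifting the step index and applying Jensen's inequality over the action gives $\sum_xq^\pi(x)P_x(W^2)\le\sum_xq^\pi(x)Q(x)^2$. Therefore
\[
\Sigma\le\sum_xq^\pi(x)\big(Q(x)^2-(P_xW)^2\big)\le2H\sum_xq^\pi(x)\big(Q(x)-P_xW\big)_+\le2H\big(H+\eta\Sigma+\ip{q^\pi}{u}\big).
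\]
Since $\eta H\le1/4$, it follows that $\eta\Sigma\le4\varepsilon+\ip{q^\pi}{u}$. Both conclusions now follow from the telescoping identity
\[
\mu W_1-V_g^\pi=\sum_xq^\pi(x)\big(Q(x)-g(x)-P_xW\big).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:mart}
Let $X_k\in[0,1]$ be adapted to a filtration $(\mathcal F_k)$, and let $\bar X_k:=\Eb[X_k|\mathcal F_{k-1}]$. With probability at least $1-e^{-L}$, we have $\sum_{k\le m}\bar X_k\le2\sum_{k\le m}X_k+2L$ for all $m$.
\end{lemma}

\begin{proof}
For $y\in[0,1]$ we have $e^{-y}\le1-y/2$. Hence $\exp\big(\sum_{k\le m}(\bar X_k/2-X_k)\big)$ is a nonnegative supermartingale that starts at 1. Ville's maximal inequality gives the claim.
\end{proof}

\end{document}
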